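# Congested Routing with Long Windows: Tight Regret via Braess Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

In congested bandit routing, the reward of an edge falls with the number of times it was used in the last $\Delta$ rounds. On a network with $E$ edges, the known policy regret bound is $\tilde O(E\sqrt{\Delta T}+E^2\Delta^2)$. We show that every learner suffers regret
$$\tilde\Omega\Big(E\cdot\min\big\{T,\ \Delta+\min\{\sqrt{\Delta T},\ \Delta^{1/5}T^{3/5}\}\big\}\Big)$$
on some network of logarithmic width. The hard network has many optimal flows that differ only slightly on one edge, yet are costly to move between. If the learner has a zero-reward outside option, we match the bound on all networks of logarithmic width, for every window and horizon. The minimax rate therefore changes at $\Delta=T^{1/3}$ and at $\Delta=T^{3/4}$, and between these points it is $\Delta^{1/5}T^{3/5}$ per edge.

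## 1 Introduction

A routing platform changes the roads it is learning about, because each recommendation adds traffic that takes time to clear. Awasthi, Bhatia, Gollapudi and Kollias (2022) model this with *congested bandits*, in which an edge's reward is a non-increasing function of its use in the last $\Delta$ rounds. For $E$ edges and routes of length at most $L$, they obtain policy regret
$$\tilde O\big(\sqrt{LE\Delta T}+LE\Delta^2\big).\tag{1}$$
Their optimality argument covers only constant $\Delta$. But a round is a single vehicle, so the window can be long, and (1) is vacuous once $\Delta\ge\sqrt T$. We ask how far its dependence on the window can be improved.

**Our contributions.** We prove the following lower bounds in the original model, up to logarithmic factors (Theorem 1).

| Window | Regret |
|---|---|
| $\Delta\le T^{1/3}$ | $E\sqrt{\Delta T}$ |
| $T^{1/3}\le\Delta\le T^{3/4}$ | $E\,\Delta^{1/5}T^{3/5}$ |
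| $\Delta\ge T^{3/4}$ | $E\min\{\Delta,T\}$ |

We then give an algorithm for a learner that may also send no vehicle (Theorem 2). It attains all three rates on networks of logarithmic width, and the lower bound still applies in that setting. For example, at $\Delta=\sqrt T$ the leading term of (1) scales as $T^{3/4}$ and its additive term as $T$, whereas the minimax regret scales as $T^{7/10}$.

**Related work.** Apart from Awasthi et al., the closest work is on tallying bandits (Malik et al., 2022), where rewards are arbitrary functions of recent counts. For $K$ arms, that paper proves lower bounds of order $\sqrt{K\Delta T}$ and $K\Delta$. They concern a class without monotonicity, so they do not apply to congestion. Malik et al. (2023) obtain additive dependence on the window when repeating one action is optimal. Rotting bandits have monotone rewards and no resets, and admit regret $\tilde O(\sqrt{KT})$ (Seznec et al., 2019). Genalti et al. (2026) show that interacting rotting arms can be unlearnable, and our third regime is a phenomenon of that kind.

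Our lower bound hides a bump in an equal-revenue curve, as in the $T^{2/3}$ pricing bound of Kleinberg and Leighton (2003). Pricing keeps that rate when moving between prices costs their distance (Koren et al., 2017). We exceed it by making even the smallest change of optimal flow expensive, using a gadget modelled on the networks of Braess (1968) and Roughgarden (2006).

Our algorithm borrows elimination over cyclic plans from Malik et al. (2022), pooled one-sided estimates from Seznec et al. (2019), optimal design from Kiefer and Wolfowitz (1960), and pessimism from offline reinforcement learning (Jin et al., 2021).

## 2 A lower bound for congested routing

Let $G$ be a directed graph with $E$ edges. A *route* is a simple $s_G$–$t_G$ path. Every edge lies on a route, and routes have at most $L\le E$ edges. The *width* $w$ is the least number of routes covering all edges, so $w\le E\le wL$. Put $W=\Delta+1$ and $I_t=\{t-\Delta,\dots,t\}$. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants that may vary between lines.

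**Protocol.** The history starts empty, and in round $t$ the learner picks a route. The *load* $x_t(e)$ is the number of rounds in $I_t$ that use $e$. For each edge on its route, the learner observes $r_e(x_t(e))$ plus independent $\mathcal N(0,1)$ noise. The functions $r_e:\{1,\dots,W\}\to[0,1]$ are unknown and non-increasing. In the notation of Awasthi et al., $r_e(x)=\mu_e f_{\sf cong}(e,x-1)$.

We say the learner may *pass* if it can also use no edge and earn zero. This amounts to having a direct edge with known reward zero.

**Policy regret.** The regret $\mathfrak R_T$ compares the learner's total mean reward with that of the best policy mapping the last $\Delta$ actions, padded with blanks, to an action. Every $W$-periodic sequence is such a policy: at first the padding reveals the time, and later the history contains a whole period except for the action now due. Our lower bound uses only $W$-periodic comparators. Our upper bound holds against all sequences.

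### 2.1 The switch network

We allow rewards in $[-1,1]$ here, and Appendix A.1 converts them to rewards in $(0,1]$. Fix an integer $d\ge4$ with $4d2^d\le W$, and set
$$m=2^d,\qquad h=\Big\lfloor\frac{W}{4dm}\Big\rfloor,\qquad s=mh,\qquad s_i=s+2^{i-1}h\quad(i\in[d]).$$
Then $W/(8d)\le s\le s_i\le2s$ and $\sum_i2s_i\le W$. The sums $\ell_S=\sum_{i\in S}s_i$, for $S\subseteq[d]$, are distinct multiples of $h$. We use two small weights, $\gamma=\Theta(1/d)$ and $\eta=\Theta(1/d^3)$, fixed in Appendix A.3.

The network has a zero-reward *bypass* $s_G\to t_G$, a *test edge* $e_*:z\to t_G$, and $d$ *switches*. Switch $i$ has its own vertices $v_1,\dots,v_5$ and these edges.

| Edge | Name | Reward at load $x$ |
|---|---|---|
| $s_G\to v_1$ | meter $\sigma$ | $1$ if $x\le2s_i$, else $-1$ |
| $v_2\to v_3$ | meter $\alpha$ | $1$ if $x\le s_i$, else $-1$ |
| $v_4\to v_5$ | meter $\beta$ | $1$ if $x\le s_i$, else $-1$ |
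| $v_1\to v_2$ | gate $f_0$ | $\gamma$ if $x\le s_i$, else $0$ |
| $v_5\to t_G$ | gate $f_1$ | $\gamma$ if $x\le s_i$, else $0$ |
| $v_1\to v_5,\ v_2\to v_4,\ v_3\to v_4,\ v_3\to z$ | | $0$ |

Four routes cross a switch. Listed by their named edges, they are
$$P_1=(\sigma,f_1),\quad P_2=(\sigma,f_0,\alpha,\beta,f_1),\quad Q_1=(\sigma,f_0,\beta,f_1),\quad Q_2=(\sigma,f_0,\alpha,e_*).$$

**Configurations.** In *position 0*, switch $i$ sends $s_i$ vehicles per window on each of $P_1,P_2$. In *position 1* it does so on each of $Q_1,Q_2$. Either position earns $(4+\gamma)s_i$ per window from the switch. Configuration $S$ puts exactly the switches in $S$ in position 1, and sends the remaining vehicles on the bypass. It puts load $\ell_S$ on $e_*$.

**Instances.** Only the reward of $e_*$ is unknown. Its base curve is $r^0(x)=\eta\min\{1,s/x\}$, under which all nonempty configurations earn the same amount per window. For $S\ne\emptyset$, define the *cell* $A_S=(\ell_S-h,\ell_S]$. Given $0<\epsilon\le\eta/m$, put
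$$r^S(x)=r^0(x)+\frac{\epsilon m}{\eta}\big(r^0(\ell_S-h)-r^0(x)\big)\,\mathbb I[x\in A_S].$$
The cells are disjoint, each $r^S$ is non-increasing, and $0\le r^S-r^0\le\epsilon$.

### 2.2 Regret analysis for the switch network

**Theorem 1 (Lower bound).** *For all $\Delta,T\ge1$ and $E\ge C\log W$, there is an acyclic network with at most $E$ edges and width at most $C\log W$ on which every learner, with or without passes, has an instance with*
$$\mathbb E\,\mathfrak R_T\ \ge\ cE\cdot\min\left\{T,\ \Delta+\frac{\min\{\sqrt{\Delta T},\ \Delta^{1/5}T^{3/5}\}}{\log^6W}\right\}.$$

Up to logarithms, the leading term $E\sqrt{\Delta T}$ is thus optimal for $\Delta\le T^{1/3}$. For no $\Delta\le T$ can it be improved by more than a factor $T^{1/8}$. The proof is in Appendix A, and we outline its two main steps here.

**Configurations are rigid.** Congestion resets, so a schedule might gain by sending traffic in bursts. The next result rules this out. It also charges for each configuration visited and for each deviation from one. Write $X_t=x_t(e_*)$ and
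$$v(r)=(4+\gamma)\sum_is_i+\max_{S\subseteq[d]}\ell_S\,r(\ell_S).$$

**Proposition 1 (Rigidity).** *Let the test edge have curve $r=r^0$ or $r=r^S$. Some $W$-periodic sequence earns at least $v(r)T/W-4W$. For every sequence of routes, there is a nonempty set $\mathcal C$ of integers such that the sequence earns at most*
$$\frac{v(r)T}{W}+8W-\frac c{d^3}\left(|\mathcal C|\,W+\frac1W\sum_{t=1}^T\operatorname{dist}(X_t,\mathcal C)\right).\tag{2}$$

**The cost of searching.** Ignore logarithms and take $\epsilon\approx1/m$. To avoid regret $T/m$, the learner must sample most cells about $m^2$ times. If it settles in $k$ configurations, it pays $kW$ for switching and $m^3/k$ for reaching the other cells. The sum is at least $m^{3/2}\sqrt W$. Balancing this against $T/m$ gives $W^{1/5}T^{3/5}$.

## 3 Congested routing with an outside option

We now allow passes. Replacing a fraction $\lambda$ of the vehicles by passes costs at most $L\lambda$ per round, since the remaining loads only fall. This lets the learner observe nearby loads without changing its plan.

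### 3.1 TEC: Thin, eliminate, commit

Let $\Lambda=\lceil\log(4EWT)\rceil$ and $b=5\sqrt\Lambda$.

**Plans.** A plan $\pi$ consists of $T$ actions followed by $W$ passes, repeated periodically. Let $q_\pi(e,x)$ be the fraction of its rounds that use $e$ at load $x$. Its value is $J(\pi)=\sum_{e,x}q_\pi(e,x)r_e(x)$. For a distribution $\nu$ on plans, write $q_\nu=\mathbb E_{\pi\sim\nu}q_\pi$.

**Design.** A phase has a resolution $\theta\in\{2^{-5},2^{-6},\dots\}$ and a budget $M=\lceil E/(L\theta)\rceil$. With $\rho$ ranging over the powers of two in $[\theta,2^{-5}]$, define
$$\kappa_\rho(e,x)=M\sum_{x\le x'\le(1+\rho)x}q_\nu(e,x'),\qquad \omega_\nu(e,x)=\theta+\sum_\rho\frac{\rho+1/W}{\kappa_\rho(e,x)+1/W}.$$

**Probes.** A *level* $\lambda$ is either $0$ or a power of two in $[1/W,1/16]$. Put $H=W/\max\{\lambda,\theta\}$. A probe draws $\pi\sim\nu$ and follows it from a uniformly random position for $W+H$ rounds, but passes in every *marked* round.

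To generate marks, number the probe's rounds from $0$. Each dyadic block $\{k2^j,\dots,(k+1)2^j-1\}$ with $2^j\le W$ draws a rate uniformly from $[0,\lambda/(4\Lambda)]$. The whole probe draws one more rate uniformly from $[0,4\lambda]$. These rates are independent. Each block, and the whole probe, then marks each of its rounds independently at its own rate. A round is marked with probability at most $5\lambda$, even given the rates.

**Estimates.** Let $N(e,A)$ and $\hat r(e,A)$ be the number and average of the observations of $e$ at loads in $A$, with $\hat r=0$ if there are none. Define
$$\underline r(e,y)=\max\Big\{0,\ \max_{x\ge y}\Big(\hat r(e,[y,x])-\frac b{\sqrt{N(e,[y,x])}}\Big)\Big\}.$$
Let $\hat J$ and $\underline J$ be the values computed with $\hat r(e,\{x\})$ and $\underline r(e,x)$ in place of $r_e(x)$.

> **Algorithm 1: TEC.** The inputs are a final resolution $\theta_*\ge1/T$ and a slack $\varepsilon\in[0,\theta_*]$. The constants $C_0,C_1$ are large.
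>
> 1. If $\varepsilon>0$, play each of $w$ covering routes for $W$ consecutive rounds.
> 2. Let $\Pi$ contain all plans. For $\theta=2^{-5},2^{-6},\dots,\theta_*$:
>    - Choose $\nu$ on $\Pi$ to minimize $\max_{\pi\in\Pi}\sum_{e,x}q_\pi(e,x)\,\omega_\nu(e,x)$.
>    - Run $C_0\Lambda^5M$ independent probes at each level.
>    - Keep the plans with $\hat J(\pi)\ge\max_\Pi\hat J-2\zeta_\theta$, where $\zeta_\theta=C_1\Lambda^4L\theta$.
> 3. Choose $\hat\pi$ to maximize $\underline J$ over all plans. Follow it from a uniformly random position until round $T$.

### 3.2 Regret analysis for TEC

**Theorem 2 (Upper bound).** *On every network, a learner that may pass can guarantee*
$$\mathbb E\,\mathfrak R_T=\tilde O\Big(\min\Big\{LT,\ \sqrt{LE\Delta T},\ E^{2/5}\Delta^{1/5}(LT)^{3/5}+wL\Delta\Big\}\Big).$$

Since $L\le E$, Theorems 1 and 2 match for every window and horizon on networks of logarithmic width. They match on the class of all networks with $E\ge C\log W$ edges once $T\ge E^{5/3}\Delta^{4/3}$.

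Theorem 2 also removes the additive term from (1). For $K$ congested arms with passes, it gives $\tilde O(K^{2/5}\Delta^{1/5}T^{3/5}+K\Delta)$. This is below the tallying rate $\sqrt{K\Delta T}$ when $K\Delta\ll T\ll K\Delta^3$.

The proof is in Appendix B. Each probe costs $\tilde O(LW)$, so a phase costs $\tilde O(EW/\theta)$. The main step shows that probes spread their observations over all nearby loads, whatever the plan's own load trajectory. This is why they draw fresh rates at every time scale.

## 4 Discussion

We have shown that a network can turn congestion into a switching cost, and that for long windows this cost determines the regret. Three questions remain open:

- Without passes, Theorem 1 holds but thinning is unavailable, so the regret for long windows could be larger.
- We do not determine the long-window rate for parallel links, or for a fixed network as $\Delta$ grows.
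- TEC searches over exponentially many plans, and we do not know whether an efficient learner attains its rate.

## A Proofs for the lower bound

In this appendix, regret is measured against the best $W$-periodic sequence.

### A.1 Reductions and two small networks

Each base network below is acyclic, has routes of at most six edges, and has a bypass with known constant reward.

**Signed rewards.** Let $\operatorname{ht}(u)$ be the length of the longest path from $s_G$ to $u$. For $e=(u,u')$, replace $r_e$ by $(r_e+2\operatorname{ht}(u')-2\operatorname{ht}(u))/13\in(0,1]$. This divides all regrets by 13. The new feedback can be simulated from the old by rescaling and adding noise. So lower bounds transfer, with a loss of a factor 13.

**Series composition.** Suppose a finite family of instances forces worst-case expected regret $B$. By the minimax theorem, some prior on the family forces Bayes regret $B$. Join $k$ copies of the network in series, and draw their instances independently from this prior. Regret adds over the copies, and a learner for one copy can simulate the others. Hence the Bayes regret is at least $kB$. The width is unchanged.

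**Passes.** After rescaling, a learner loses nothing by replacing each pass with the all-bypass route. So we may assume it never passes.

**Lemma 1.** *A two-edge network forces regret $c\sqrt T$. If $\min\{W,T\}\ge20$, a six-edge network forces regret $c\min\{W,T\}$.*

*Proof.* For the first claim, take a zero-reward bypass and a parallel edge of constant reward $\pm1/(2\sqrt T)$. By Pinsker's inequality, the two transcript laws are within total variation $1/2$. So the two expected regrets sum to at least $\sqrt T/4$.

For the second claim, take edges $e_1:s_G\to u$ and $e_2:u'\to t_G$, and a bridge $u\to u'$ of reward $-1/2$. Add zero-reward edges $u\to t_G$, $s_G\to u'$ and $s_G\to t_G$. Write $T=nW+j$ with $1\le j\le W$. Let $k=\lfloor j/2\rfloor$ if $n=0$ or $j\ge W/10$, and $k=\lfloor W/2\rfloor$ otherwise.

In instance I, the edges $e_1,e_2$ always pay 1. In instance II, they pay $\mathbb I[x\le k]$. The number $Z$ of bridge uses in the first $k$ rounds has the same law in both.

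In instance I the regret is at least $(k-Z)/2$. In instance II the learner earns at most $2nk+2\min\{k,j\}-Z/2$. The periodic sequence that uses $e_1$ alone $k$ times, then $e_2$ alone $k$ times, then the bypass, earns $2nk+\min\{2k,j\}$. So the expected regrets sum to at least $k/2$ under the first choice of $k$, and to at least $k/2-W/10$ under the second. ∎

### A.2 Proof of Theorem 1

Let $F=\min\{\sqrt{WT},W^{1/5}T^{3/5}\}$. Lemma 1 and series composition prove the theorem if $\min\{W,T\}$ is bounded, if $T<W$, or if $F\le CW\log^6W$. Assume none of these holds. The switch network has $9d+2$ edges and width at most $4d+1$, so it suffices to force regret $cF/\log^5W$ on one copy.

Let $m_*=\min\{W,T^{2/5}W^{-1/5}\}\ge W^{1/5}$. Choose $m=2^d$ to be the largest power of two not exceeding $m_*/(4\log W)$, and put $\epsilon=\eta F/T$. Then $d=\Theta(\log W)$, $4dm\le W$ and $\epsilon\le\eta/m$.

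Let $N_S$ count the uses of $e_*$ at loads in $A_S$, and let $n_0=\lfloor1/(4\epsilon^2)\rfloor$. Write $\Pr_0$ and $\Pr_S$ for the laws under $r^0$ and $r^S$. We take Proposition 1 as given for now.

**Case 1: $\Pr_0(N_S\le n_0)\ge1/2$ for some $S\neq\emptyset$.** Stop the transcript when the $(n_0+1)$-st such use is chosen, before its reward is seen. The stopped laws have KL divergence at most $n_0\epsilon^2/2\le1/8$. Pinsker's inequality gives $\Pr_S(N_S\le n_0)\ge1/4$.

From the definition of $r^S$,
$$v(r^S)\ge v(r^0)+\frac{\epsilon s^2}{\ell_S-h}\ge v(r^0)+\frac{\epsilon W}{64d^2}.$$
A sequence earns at most $\epsilon N_S$ more under $r^S$ than under $r^0$. Applying Proposition 1 to both curves shows that, under $r^S$,
$$\mathfrak R_T+12W\ge\max\Big\{0,\ \frac{\epsilon T}{64d^2}-\epsilon N_S\Big\}.$$
Since $F^2\ge T\sqrt W$, we have $\epsilon n_0\le F/(\eta\sqrt W)$. For large $W$ this is negligible against $\epsilon T/d^2=\eta F/d^2$. Hence $\mathbb E_S\mathfrak R_T\ge cF/\log^5W-12W$.

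**Case 2: no such $S$ exists.** The number $Y$ of cells with $N_S>n_0$ satisfies $\mathbb E_0Y\ge(m-1)/2\ge m/4$. Also $Y\le4\epsilon^2T$. If $T>W^3$, these give $m\le16\eta^2W$, which contradicts $m\ge W/(8\log W)$ for large $W$. So $T\le W^3$, and $F=m_*^{3/2}\sqrt W$.

Let $k=|\mathcal C|$ in (2). If $k\le Y/8$, at most $Y/4+2k\le Y/2$ cells come within distance $hY/(8k)$ of $\mathcal C$. The bracket in (2) is then at least
$$kW+\frac1W\cdot\frac Y2\cdot\frac1{4\epsilon^2}\cdot\frac{hY}{8k}\ \ge\ \frac{Y\sqrt h}{4\epsilon}\ \ge\ \frac{Ym\sqrt h}4.$$
If $k>Y/8$, the bracket is at least $YW/8\ge Ym\sqrt h/8$. Therefore
$$\mathbb E_0\mathfrak R_T+12W\ge cd^{-3}m^2\sqrt h\ge cd^{-7/2}m^{3/2}\sqrt W\ge cF/\log^5W.$$

In both cases the term $12W$ is absorbed, because $F>CW\log^6W$. ∎

### A.3 Proof of Proposition 1

Repeat the best configuration with period $W$. Every round earns a nonnegative amount, and every full period earns at least $v(r)$. Since $v(r)\le4W$, this proves the first claim.

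Now fix any sequence, with no vehicles outside $[1,T]$, and let $\mathcal T=\{0,\dots,T+W\}$. Its reward is $1/W$ times the sum, over $t\in\mathcal T$, of the reward earned in $I_t$.

Call a use of a meter or gate *paid* if its reward is positive. Let $g_t(e)$ count the paid uses in $I_t$. If $e$ has threshold $k$, then $g_t(e)\le k$, because the last paid use in $I_t$ counts all the earlier ones in its load. A meter therefore earns $2g_t-x_t\le k-|x_t-k|$ in $I_t$.

For switch $i$, define
$$\delta_t^i=|x_t(\sigma)-2s_i|+|x_t(\alpha)-s_i|+|x_t(\beta)-s_i|,\qquad \psi^i_t=\big(s_i-g_t(f_0)-g_t(f_1)\big)_+.$$
Put $\xi_t=\sum_i(\delta_t^i+\psi_t^i)$ and $\Xi=\sum_{t\in\mathcal T}\xi_t$. In one step, at most one vehicle enters the window and at most one leaves. So $\delta^i$ and $\xi$ change by at most 10 per step. They all exceed $s/10$ at both ends of $\mathcal T$.

**Lemma 2.** *Let $\chi$ be $\xi$ or some $\delta^i$, and call $t$ a spike if $\chi_t>s/10$. A set of spikes that are pairwise more than $W$ apart has at most $C\sum_t\chi_t/s^2$ elements. At most $CW\sum_t\chi_t/s^2$ times lie within distance $3W$ of a spike.*

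*Proof.* Within distance $s/200$ of a spike there are at least $s/200$ times of $\mathcal T$, all with $\chi\ge s/20$. For separated spikes these neighborhoods are disjoint, which gives the first claim. Apply it to a maximal separated set to get the second. ∎

**Lemma 3.** *Suppose $\delta_\tau^i\le s/10$ for all $\tau\in I_t$, and both gates of switch $i$ have a paid use in $I_t$. Then $g_t(f_0)+g_t(f_1)\le s_i/2$.*

*Proof.* Let each route or edge name stand for its count in a window. The list of routes gives
$$Q:=Q_1+Q_2=2f_0-\alpha-\beta,\qquad P:=P_1+P_2=2f_1-\sigma+\alpha-\beta,\qquad P+Q=\sigma.$$
At a paid use of $f_0$ we thus have $Q\le0.1s_i$ and $P\ge1.8s_i$. At a paid use of $f_1$ the roles are reversed. In particular, no round is paid at both gates.

Among the rounds of $I_t$ paid at a gate of this switch, take two consecutive ones $\tau<\tau'$ at different gates. One of $P,Q$ rises by at least $1.7s_i$ between them. So at least $1.7s_i$ vehicles enter the switch in $(\tau,\tau']$, and only the last is paid at a gate. The window $I_t$ holds at most $2.1s_i$ vehicles of this switch. Hence at most $0.4s_i+1\le s_i/2$ of them are paid at a gate. ∎

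**Reward of the switches.** In $I_t$, switch $i$ earns at most
$$(4+\gamma)s_i-\delta_t^i-\gamma\psi_t^i+\gamma\big(g_t(f_0)+g_t(f_1)-s_i\big)_+.$$
The last term is at most $2\gamma s$. By Lemma 3, it vanishes unless $I_t$ contains a spike of $\delta^i$. By Lemma 2, its sum over $t$ is at most $C'\gamma d\sum_t\delta_t^i$ for an absolute constant $C'\ge1$. Fix $\gamma=1/(2C'd)$. Summed over all windows, the switches then earn at most
$$(4+\gamma)|\mathcal T|\sum_is_i-\gamma\Xi.\tag{3}$$

**Calm intervals.** Call $t\in\mathcal T$ *calm* if no spike of $\xi$ is within distance $2W$. Consecutive maximal calm intervals are separated by a spike, so their $W$-neighborhoods are disjoint. Apply Lemma 2 to the last spike before each interval. This shows that there are at most $C\Xi/s^2$ such intervals.

Fix one such interval $\mathcal J$ and a switch $i$. For $t$ within distance $W$ of $\mathcal J$, the window $I_t$ has no spike, and $g_t(f_0)+g_t(f_1)\ge0.9s_i$. By Lemma 3, one of these two counts is zero. Counts change by at most one per step, so the same gate $f_p$ has the nonzero count throughout this neighborhood.

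Let $n_t=x_t(f_p)-g_t(f_p)$. The identities $Q_2=f_0-\beta=\sigma-f_1$ give, in the window $I_t$,
$$|Q_2-ps_i|\le\delta_t^i+\psi_t^i+n_t.$$

Let $U$ count the unpaid uses of $f_p$ in $\bigcup_{t\in\mathcal J}I_t$, so that $\sum_{t\in\mathcal J}n_t\le WU$. If such a use occurs at $\tau$, the window $[\tau,\tau+W)$ contains at least $0.9s$ paid uses of $f_p$. At each such paid time $\tau'$ we have $\tau\in I_{\tau'}$ and $x_{\tau'}(f_p)\le s_i$, so $n_{\tau'}\le\psi^i_{\tau'}$. Counting the pairs $(\tau,\tau')$ yields $0.9sU\le\sum\psi^i_{\tau'}$, where the sum runs over the $W$-neighborhood of $\mathcal J$.

For calm $t$, let $\ell(t)=\ell_{S'}$, where $S'$ is the set of switches with $p=1$. Summing over switches and intervals gives
$$\sum_{t\text{ calm}}|X_t-\ell(t)|\le\Big(1+\frac W{0.9s}\Big)\Xi\le10d\,\Xi.\tag{4}$$

Let $\mathcal C$ consist of $0$ and the values $\ell(t)$. Time $0$ is a spike, so $1\le C\Xi/s^2$, and hence $|\mathcal C|\le C\Xi/s^2$. At most $CW\Xi/s^2$ times are not calm, and each has $\operatorname{dist}(X_t,\mathcal C)\le W$. Thus
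$$|\mathcal C|\,W+\frac1W\sum_t\operatorname{dist}(X_t,\mathcal C)\le Cd^2\,\Xi/W.\tag{5}$$

**Reward of the test edge.** Put $r(0)=\eta$. For every configuration load $\ell$ and every $x$,
$$r(x)\le r(\ell)+(2\eta/s)|x-\ell|.$$
For $r^0$ this holds because $r^0$ is $(\eta/s)$-Lipschitz. For $r^S$ and $x\ge\ell$ it follows from monotonicity. Suppose $x<\ell$. If $x\notin A_S$ or $\ell=\ell_S$, then $r^S(x)-r^S(\ell)\le r^0(x)-r^0(\ell)$. Otherwise $\ell-x\ge h$, and the bump adds at most $\epsilon\le\eta h/s$.

Let $u_*=\max_{S'}\ell_{S'}r(\ell_{S'})$. If all of $I_t$ is calm, the test edge earns at most
$$u_*+\eta|X_t-\ell(t)|+\frac{2\eta}s\sum_{\tau\in I_t}|X_\tau-\ell(\tau)|$$
in that window. At most $CW\Xi/s^2$ windows are not entirely calm, and each earns at most $\eta W$. By (4), the sum over all windows is at most $u_*|\mathcal T|+C''\eta d^2\Xi$ for an absolute constant $C''\ge1$.

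Fix $\eta=\gamma/(2C''d^2)$ and add (3). The sequence earns at most
$$\frac{v(r)|\mathcal T|-\gamma\Xi/2}W\le\frac{v(r)T}W+8W-\frac{\gamma\Xi}{2W}.$$
Together with (5), this proves (2). ∎

## B Proofs for the upper bound

### B.1 Proof of Theorem 2

We use two lemmas about a single phase, proved in Appendices B.2 and B.3.

**Lemma 4.** *The chosen design satisfies $\sum_{e,x}q_\pi(e,x)\,\omega_\nu(e,x)\le C\Lambda^3L\theta$ for every $\pi\in\Pi$.*

**Lemma 5.** *With probability at least $1-EW^2e^{-10\Lambda}$, after the phase's probes, all $e$, $x$ and all loads $y\in[(1-\theta)x,x]$ satisfy*
$$\max\{1,N(e,\{y\})\}\ge\frac c{\omega_\nu(e,x)^2}\cdot\frac{1+\theta W}{1+\theta x}.$$

**The good event.** For a fixed edge and interval of loads, the successive noise values are independent standard Gaussians. By a union bound, the following hold together with probability at least $1-1/(LT)$:

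- For every edge, interval and $n\le T$, the average of the first $n$ noise values has magnitude at most $b/\sqrt n$.
- The conclusion of Lemma 5 holds in every phase.

Failure adds $O(1)$ to the expected regret. On the good event, monotonicity gives, for all $y\le x$,
$$r_e(x)-\frac{2b}{\sqrt{\max\{1,N(e,[y,x])\}}}\ \le\ \underline r(e,y)\ \le\ r_e(y).\tag{6}$$

Let $\pi^*$ maximize $J$, with value $J^*$. The best sequence earns $(T+W)J^*\le TJ^*+LW$. So it suffices to bound the shortfall relative to $J^*$ per round.

**Exploration.** Lemmas 4 and 5, with $y=x$, give $|\hat J-J|\le\zeta_\theta$ on $\Pi$. Hence $\pi^*$ survives, and every survivor has $J^*-J\le4\zeta_\theta$. The plans entering phase $\theta$ therefore have gap at most $8\zeta_\theta$. This also holds in the first phase, where gaps are at most $L$.

After the first $W$ rounds of a probe, actual loads are at most planned loads. So the probe's expected shortfall is at most
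$$LW+H(8\zeta_\theta+5L\lambda)=\tilde O(LW).$$
All phases together cost $\tilde O(EW/\theta_*)$. They last at most $C_2\Lambda^6EW/(L\theta_*^2)$ rounds, for an absolute constant $C_2\ge1$.

Step 1, if used, costs at most $wLW$. It observes every edge at every load, because an edge's load starts at 1, rises by at most one between uses, and reaches $W$.

**Commitment.** Form $\pi'$ by replacing each action of $\pi^*$ by a pass, independently with probability $\varepsilon$. A surviving use with original load $x$ has load $x-D$, where $D\sim\mathrm{Bin}(x-1,\varepsilon)$. Let $\omega$ be the weight function of the last phase.

Suppose $\varepsilon>0$. The ratio $(1+\theta W)/(1+\theta x)$ is non-decreasing in $\theta$, and $\varepsilon\le\theta_*$. So Step 1 and Lemma 5 give
$$N(e,[x-D,x])\ge\big(1+\min\{D,\lfloor\varepsilon x\rfloor\}\big)\frac c{\omega(e,x)^2}\cdot\frac{1+\varepsilon W}{1+\varepsilon x}.$$
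We use the standard inequality
$$\mathbb E\frac1{1+\mathrm{Bin}(j,p)}\le\frac1{p(j+1)}.\tag{7}$$
It implies $\mathbb E(1+\min\{D,\lfloor\varepsilon x\rfloor\})^{-1}\le4/(1+\varepsilon x)$. By (6) and Jensen's inequality,
$$\mathbb E\,\underline r(e,x-D)\ge r_e(x)-\frac{Cb\,\omega(e,x)}{\sqrt{1+\varepsilon W}}.$$
For $\varepsilon=0$, the same bound follows directly from (6) and Lemma 5. Lemma 4 now gives
$$J(\hat\pi)\ge\underline J(\hat\pi)\ge\mathbb E\,\underline J(\pi')\ge J^*-L\varepsilon-\tilde O\Big(\frac{L\theta_*}{\sqrt{1+\varepsilon W}}\Big).$$

Starting the final plan costs at most $LW$ more. Provided exploration fits in the horizon, the regret is therefore
$$\tilde O\Big(\frac{EW}{\theta_*}+LT\Big(\varepsilon+\frac{\theta_*}{\sqrt{1+\varepsilon W}}\Big)\Big)+wLW\,\mathbb I[\varepsilon>0].\tag{8}$$

**Tuning.** Put $n=LT/E$ and $\theta_0=\sqrt{2C_2\Lambda^6W/n}\ge1/T$. If $\theta_0>1/32$, then $LT=\tilde O(EW)$, and the trivial bound $LT$ proves the theorem. Otherwise, the phases fit in $T/2$ rounds whenever $\theta_*\ge\theta_0$. Below, $\theta_*$ is rounded up to a power of two.

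Taking $\theta_*=\theta_0$ and $\varepsilon=0$ in (8) gives $\tilde O(\sqrt{LEWT})$.

For the last bound we may assume $n\le W^3$ and $wW\le T/2$, since otherwise one of the first two bounds implies it. Let $\bar\theta=W^{4/5}n^{-3/5}$, so that $\theta_0=\tilde O(\bar\theta)$. Take
$$\theta_*=\max\{\theta_0,\min\{\bar\theta,1/32\}\},\qquad\varepsilon=\min\{\theta_*,(\theta_*^2/W)^{1/3}\}.$$
Then $\varepsilon+\theta_*/\sqrt{1+\varepsilon W}\le2(\theta_*^2/W)^{1/3}$. So (8) is $\tilde O(EW^{1/5}n^{3/5}+EW+wLW)$. Since $E\le wL$, this is the claimed bound. ∎

### B.2 Proof of Lemma 4

For distributions $\mu,\nu$ on $\Pi$, the function $\Phi(\mu,\nu)=\sum q_\mu\omega_\nu$ is continuous, linear in $\mu$ and convex in $\nu$. By the minimax theorem, it suffices to bound $\Phi(\nu,\nu)$ for every $\nu$.

Fix $e$ and $\rho$. Partition $\{1,\dots,W\}$ greedily into groups of the form $[x_0,(1+\rho)x_0]$. There are at most $\min\{W,1+2\ln W/\rho\}\le C\Lambda/(\rho+1/W)$ groups.

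Within a group, $\kappa_\rho(e,x)$ is at least $M$ times the $q_\nu$-mass of the group's loads from $x$ upward. Telescoping with the inequality $a/(a+a')\le\ln((a+a')/a')$ gives
$$\sum_{x\in\text{group}}\frac{q_\nu(e,x)}{\kappa_\rho(e,x)+1/W}\le\frac{\ln(1+MW)}M\le\frac{C\Lambda}M.$$
Sum over groups, edges and the at most $\Lambda$ scales. This yields $\Phi(\nu,\nu)\le L\theta+C\Lambda^3E/M\le C\Lambda^3L\theta$. ∎

### B.3 Proof of Lemma 5

Fix $e,x,y$, and write $\omega=\omega_\nu(e,x)$. If $\kappa_\rho<x/W$ at every scale, the term $\rho=1/32$ gives $\omega\ge W/(64x)$. The claimed lower bound is then at most 1 for small $c$.

Otherwise, take the least $\rho$ with $\kappa:=\kappa_\rho\ge x/W$. Either $\rho=\theta$ or $\kappa_{\rho/2}<1$, so $\omega\ge\rho/4$. Also $\omega\ge(\rho+1/W)/(2\kappa)$. Multiplying these bounds gives
$$\frac{\kappa W}{\rho(1+\rho x)}\ge\frac1{8\omega^2}\cdot\frac{1+\rho W}{1+\rho x}\ge\frac1{8\omega^2}\cdot\frac{1+\theta W}{1+\theta x}.$$
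It remains to show that $N(e,\{y\})$ is at least the left side, with probability at least $1-e^{-10\Lambda}$.

Assign each load $x'\in[x,(1+\rho)x]$ a level as follows. Put $a=x'-y$. The level is $0$ if $a=0$, and otherwise it is the power of two $\lambda$ with $\lambda/2<a/x'\le\lambda$. These are valid levels, and all are at most $2\rho$. Some level $\lambda$ receives $q_\nu$-mass at least $\kappa/(M\Lambda)$.

Consider a probe at this level. Call one of its last $H$ rounds *eligible* if the plan uses $e$ there at a load assigned to $\lambda$. Any $W$ consecutive rounds contain at most $2x$ eligible ones, so there are at most $2xH/W$ in all. An eligible round is a *hit* if it is unmarked and its actual load is $y$. Let $Z$ count the hits. Assume first that $\lambda>0$.

**First moment.** Fix the plan, its starting position, and an eligible round with planned load $x'$. Let $D_0$ count the earlier planned uses of $e$ in its window that dyadic blocks mark. Then $\mathbb ED_0\le\lambda x'/4<a/2$. So with probability at least $1/4$, we have $D_0\le a$ and no dyadic block marks the round itself.

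Condition on such marks, and put $n=x'-1-D_0$ and $k=a-D_0$. The probability of a hit is
$$\frac1{4\lambda}\int_0^{4\lambda}\binom nku^k(1-u)^{n-k+1}\,du\ \ge\ \frac3{16\lambda(n+1)}\Pr\big(\mathrm{Beta}(k+1,n-k+1)\le4\lambda\big).$$
The Beta variable has mean at most $(a+1)/(x'+1)\le2\lambda$, so the last probability is at least $1/2$. Averaging over the plan and position gives
$$\mathbb EZ\ge\frac{c\kappa H}{M\Lambda\lambda x}.\tag{9}$$

**Second moment.** Again fix the plan and position. Let $t$ be eligible, and let $t'$ be the $i$-th eligible round after it. The open interval $(\max\{t,t'-W\},t')$ contains at least $\min\{i,x\}-1$ planned uses of $e$. It is a union of at most $2\Lambda$ dyadic blocks. If it is nonempty, one of these blocks, $I$, contains $j$ planned uses with $j+1\ge\min\{i,x\}/(2\Lambda)$.

Condition on all rates except that of $I$, and on all marks at rounds outside $I$. This determines whether $t$ is a hit. Let $n$ count the planned uses in $I$ that nothing other than $I$ marks. Then $n$ stochastically dominates $\mathrm{Bin}(j,1/2)$.

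Given those other marks, a hit at $t'$ requires $I$ to mark a prescribed number $k$ of the $n$ uses. This has probability at most
$$\frac{4\Lambda}\lambda\int_0^1\binom nku^k(1-u)^{n-k}\,du=\frac{4\Lambda}{\lambda(n+1)}.$$
By (7),
$$\Pr(t'\text{ is a hit}\mid t\text{ is a hit})\le\frac{16\Lambda^2}{\lambda\min\{i,x\}}.$$
If the interval is empty, this bound exceeds 1 and holds trivially. Summing over $i\le2xH/W$ yields
$$\mathbb EZ^2\le B\,\mathbb EZ,\qquad B=\frac{C\Lambda^3H}{\lambda W}.\tag{10}$$

If $\lambda=0$, every eligible round is a hit. Then (9) and (10) hold with $\lambda$ replaced by $1/x$, and we use that replacement below.

**Concentration.** Let $\mu$ be the expected total number of hits in the $C_0\Lambda^5M$ independent probes. Apply $e^{-u}\le1-u+u^2/2$ to $u=Z/(2B)$. Chernoff's method then bounds the probability of at most $\mu/2$ hits by $e^{-\mu/(8B)}$.

By (9) and (10), $\mu/B\ge cC_0\Lambda\kappa W/x\ge80\Lambda$ for large $C_0$. Moreover, $H\ge W/(2\rho)$ and $\lambda x\le2(1+\rho x)$, so
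$$\frac\mu2\ge\frac{\kappa W}{\rho(1+\rho x)}.$$
A union bound over $(e,x,y)$ completes the proof. ∎
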